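# A Short Proof of the Oracle Complexity Bounds for Unknown Piecewise-Smooth Function-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Zhang recently gave an anytime, almost parameter-free method for convex function-constrained problems with piecewise-smooth data and quadratic growth. We give a short, self-contained proof of their complexity bounds, both for generating a certificate and for finding an $\varepsilon$-optimal point. We keep their projection step and change the rules that drive it: the level follows the best value found, each call has a prescribed length, and no trial growth moduli are enumerated. The adaptive part of the analysis then rests on one invariant. The new rules also attain the stated bounds when the initial modulus estimate is very large, where the original rules do not.

## 1 Introduction

Consider the convex program

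$$
f^*=\min_{x\in X} f(x)\quad\text{subject to}\quad \mathcal G(x):=\max_{1\le i\le m}g_i(x)\le 0, \tag{1.1}
$$

with $X\subseteq\mathbb R^n$ closed and convex, and its penalty function $\phi_\gamma=f+\gamma[\mathcal G]_+$. A point $y\in X$ is *$\varepsilon$-optimal* if $\max\{f(y)-f^*,[\mathcal G(y)]_+\}\le\varepsilon$.

Suppose that $f$ and $\mathcal G$ are $L$-smooth on each of finitely many unknown pieces. Suppose also that $\phi_{2\Lambda}$ grows quadratically with modulus $\mu^*$, where $\Lambda$ is the $\ell_1$-norm of an optimal multiplier. The main result of Lin and Zhang [10, Theorems 5.1 and 5.2] is that an $\varepsilon$-optimal point and a verifiable certificate can be found with

$$
O\big(B\sqrt{\Lambda L/\mu^*}\,\log(1/\varepsilon)\big)
$$

oracle calls, to leading order. Here the bundle size $B$ is at least the total number of pieces, and none of $f^*,\Lambda,\mu^*,L,\varepsilon$ is an input. Their proof is long for two reasons.

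**Progress and certification are separate tasks.** One routine reduces a gap estimate and another validates it. Both use a fixed level and varying momentum weights, and each has its own stopping analysis.

**Lower bounds must survive a search in two parameters.** Every change of the trial penalty and trial modulus requires a stored certificate to be converted and a lower bound to be rebuilt. The losses from these conversions are then charged to four kinds of phases.

> *Can the same guarantees be proved with one routine, and without maintaining a lower bound on $f^*$?*

They can. The argument has three ingredients.

1. **A level that follows the incumbent.** We keep the level a fixed amount below the best value found. One call then certifies the current center and produces the next one. Its momentum weight is constant, so its analysis is an unweighted sum.
2. **A measured radius.** We prescribe the length of a call and observe how large a ball it certifies. Doubling this length replaces the search for $\mu^*$, and the total cost is a geometric series.
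3. **An invariant that survives changes of penalty.** We measure the tolerance $\delta$ in units of the constraint. For a fixed, sufficiently large $\Gamma$, the inequalities $f(y)-f^*\le\Gamma\delta$ and $\mathcal G(y)\le\delta$ persist even while the working penalty is too small. Nothing needs converting when the penalty rises.

| | Lin and Zhang [10] | This paper |
|---|---|---|
| Level routines | two | one |
| Momentum weight within a call | $4/(t+3)$ | constant |
| Lower bounds and certificate transfer | required | absent |
| Final count | four kinds of phases | one geometric series |
| Supporting statements | 13, two relying on proofs in [9] | 3, proved here |

The assumptions, oracle, projection subproblem and certificate are those of [10], but the method is a variant of their Algorithm 6. Some change is unavoidable: Appendix A shows that Algorithm 6 exceeds the stated bound when its initial modulus estimate is very large.

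### 1.1 Related work

**First-order methods for function-constrained optimization.** Zhang and Lan [13] give matching upper and lower bounds in the smooth, strongly convex case. Lin, Soheili, Ma and Nadarajah [8] adapt to an unknown error bound at a higher cost. We know of no treatment of the present setting other than [10]. Raising a penalty when infeasibility fails to contract is a classical rule [2], and dyadic searches over restart lengths appear in [12].

**Level methods and certificates.** The accelerated prox-level step is due to Lan [7] and uses the memory-saving half-space of [1]. The pigeonhole argument for unknown pieces and the normalized Wolfe certificate come from Zhang and Sra [14]. Lin and Zhang [9, 10] introduced the accelerated block of $B$ projections, the penalty model and certificate, and the empirical smoothness constant used below. Our Propositions 3.1(a), 3.1(c) and 4.1 adapt their arguments. Reading a lower bound from a projection that leaves a ball appears in [4], and levels tied to the best value found are classical [3, 5]. The recent methods in [6, 11] adapt to unknown growth without functional constraints.

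### 1.2 Outline

Section 2 lists the assumptions. Section 3 analyzes the level routine, and Section 4 treats the certificate. Section 5 states and proves the complexity bounds.

### 1.3 Notation

The norm is Euclidean, $\mathcal B(y,\iota)$ is the closed ball, and $[a]_+=\max\{a,0\}$. The solution set of (1.1) is $X^*$, and $d(x)=\operatorname{dist}(x,X^*)$. An oracle call at $z\in X$ returns the values of $f$ and $\mathcal G$ and subgradients $f'(z)$ and $\mathcal G'(z)$. Put $\ell_f(x;z)=f(z)+\langle f'(z),x-z\rangle$, and define $\ell_{\mathcal G}$ likewise. A finite set $P\subseteq X$ gives the model

$$
\psi_{P,\gamma}(x)=\max_{z\in P}\ell_f(x;z)+\gamma\Big[\max_{z\in P}\ell_{\mathcal G}(x;z)\Big]_+ .
$$

This model is convex, continuous and nondecreasing in $P$. It is at most $\phi_\gamma$ on $X$ and equals $\phi_\gamma$ on $P$. The symbol $O(1)$ denotes an absolute constant.

## 2 Preliminaries

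**Definition 1 (piecewise smoothness).** A convex function $h$ on $X$ is *$(k,L)$-PWS* if $X$ is covered by $k$ sets, called pieces, such that $h(x)-\ell_h(x;z)\le\frac L2\|x-z\|^2$ whenever $x$ and $z$ lie in a common piece.

The following assumptions, all contained in those of [10], are in force throughout.

**Assumption 1.** Problem (1.1) has a solution with a KKT multiplier $\lambda^*$, and $\Lambda:=\|\lambda^*\|_1\ge1$.

**Assumption 2.** The function $f$ is $(k_f,L_f)$-PWS, and $\mathcal G$ is $(k_{\mathcal G},L_{\mathcal G})$-PWS.

**Assumption 3.** For some $\mu^*>0$, we have $\phi_{2\Lambda}(x)-f^*\ge\frac{\mu^*}2d(x)^2$ on $X$.

The KKT conditions give $f+\Lambda[\mathcal G]_+\ge f+\sum_i\lambda_i^*g_i\ge f^*$ on $X$. Hence, for every $\Gamma\ge2\Lambda$ and $x\in X$,

$$
\phi_\Gamma(x)-f^*\ \ge\ \max\Big\{\frac{\mu^*}2d(x)^2,\ \frac\Gamma2[\mathcal G(x)]_+\Big\}. \tag{2.1}
$$

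Since $f$ and $\mathcal G$ are suprema of their linearizations, $X^*$ is closed and the distance $d(x)$ is attained.

## 3 A moving level for exact-penalty reformulations

In this section $\gamma$ is fixed, and we write $\phi=\phi_\gamma$ and $\psi_P=\psi_{P,\gamma}$. Each iteration of Algorithm 1, called a *block*, is the One-Step$^+$ procedure of [10] at the level $\phi(u^t)-\Delta$.

> **Algorithm 1.** $\mathrm{Run}(y,\gamma,\Delta,K)$, for $y\in X$, $\Delta>0$ and an integer $K\ge1$.
>
> Set $\alpha=1/K$ and $u^1=x^{1,0}=y$. For $t=1,\dots,32K$:
>
> 1. Put $Q^{t,0}=\{x\in X:\langle x-x^{t,0},x^{t,0}-y\rangle\ge0\}$. Query $z^{t,0}=(1-\alpha)u^t+\alpha x^{t,0}$.
> 2. For $i=1,\dots,B$, put
> $$Q^{t,i}=\{x\in Q^{t,0}:\psi_{\{z^{t,0},\dots,z^{t,i-1}\}}(x)\le\phi(u^t)-\Delta\}.$$
> If $Q^{t,i}$ is empty, return $(u,R)=(u^t,+\infty)$. Otherwise let $x^{t,i}$ be the projection of $y$ onto $Q^{t,i}$, and query $z^{t,i}=(1-\alpha)u^t+\alpha x^{t,i}$.
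> 3. Let $u^{t+1}$ minimize $\phi$ over $\{u^t,z^{t,1},\dots,z^{t,B}\}$, and set $x^{t+1,0}=x^{t,B}$.
>
> After the last block, return $(u,R)=(u^{32K+1},\|x^{32K,B}-y\|)$.

A run makes at most $32K(B+1)$ oracle calls. We call it *shallow* if $\phi(y)-\phi(u)\le8\Delta$.

To state bounds valid for every $B$, we use an empirical smoothness constant. For a run with $R<\infty$, let $\sigma_t=\phi(u^t)-\phi(u^{t+1})\ge0$, and let $w_t$ be the diameter of $\{x^{t,0},\dots,x^{t,B}\}$. Call block $t$ *slow* if $\sigma_t<\alpha\Delta/2$, and set

$$
L_t=\begin{cases}\dfrac{\frac34\alpha\Delta-\sigma_t}{\alpha^2w_t^2/2}&\text{if block $t$ is slow},\\[2mm] 0&\text{otherwise},\end{cases}
\qquad
\bar L=\frac{\sum_tL_tw_t^2}{\sum_tw_t^2}. \tag{3.1}
$$

The proof below shows that these denominators are positive. This is the statistic of [10, (3.3)–(3.4)] at our level and momentum weight, without its extra weights, which lie between $3$ and $4$.

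**Proposition 3.1.** *Every run has $R>0$ and the following properties.*

*(a) For each finite $\iota\in(0,R]$, some set $P$ of queried points satisfies $y\in P\subseteq\mathcal B(y,\iota)\cap X$ and*

$$\psi_P\ge\phi(u)-\Delta\quad\text{on }\mathcal B(y,\iota)\cap X.$$

*In particular, $d(y)\le R$ implies $\phi(u)\le f^*+\Delta$.*

*(b) If $R<\infty$ and the run is shallow, then $\bar LR^2\ge16K^2\Delta$.*

*(c) If $R<\infty$ and $B\ge k_f+k_{\mathcal G}$, then $\bar L\le L_f+\gamma L_{\mathcal G}$.*

The proof is in Section 3.1.

The harmonic-mean interpretation of $\bar L$ in [10] also carries over. On slow blocks the products $L_tw_t^2$ agree within a factor of $3$, so $\bar L$ is at most three times the harmonic mean of $L_t$ over those blocks. In a shallow run with $R<\infty$, at least half of the blocks are slow.

### 3.1 Detailed proofs

*Proof of Proposition 3.1.* We first record two inequalities. For $0\le j\le B$, the point $x^{t,j}$ is the projection of $y$ onto $Q^{t,j}$. Thus $\langle x-x^{t,j},x^{t,j}-y\rangle\ge0$ for all $x\in Q^{t,j}$. Taking $j=B$ gives $Q^{t,B}\subseteq Q^{t+1,0}$. Taking $x=x^{t,i}\in Q^{t,j}$ with $i>j$ gives

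$$
\|x^{t,i}-x^{t,j}\|^2\le\|x^{t,i}-y\|^2-\|x^{t,j}-y\|^2. \tag{3.2}
$$

So the distance to $y$ never decreases. Because $y\notin Q^{1,1}$, we have $R>0$, and also $w_1>0$ when $R<\infty$.

Next let $\psi$ be the model defining $Q^{t,i}$, where $i\ge1$. By convexity, $\psi(z^{t,i})\le(1-\alpha)\phi(u^t)+\alpha(\phi(u^t)-\Delta)$. Since $\phi(u^{t+1})\le\phi(z^{t,i})$, this yields

$$
\sigma_t\ge\alpha\Delta-\big(\phi(z^{t,i})-\psi(z^{t,i})\big). \tag{3.3}
$$

If $w_t=0$, the model is exact at $z^{t,1}=z^{t,0}$, so block $t$ is not slow. Hence (3.1) is well defined.

(a) Consider the first subproblem $(t,i)$, $i\ge1$, for which $Q^{t,i}$ has no point at distance less than $\iota$ from $y$. One exists, since $\iota\le R$. Let $P$ consist of the points queried before it, including $z^{1,0}=y$. These are convex combinations of $y$ and earlier projections, so $P\subseteq\mathcal B(y,\iota)\cap X$.

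Put $S=\{x\in X:\psi_P(x)\le\phi(u)-\Delta\}$. Every subproblem up to $(t,i)$ uses cuts from $P$ and a level at least $\phi(u)-\Delta$. For each such subproblem $(t',i')$, the inclusion $S\subseteq Q^{t',0}$ therefore implies $S\subseteq Q^{t',i'}$. As $Q^{1,0}=X$ and $Q^{t',B}\subseteq Q^{t'+1,0}$, induction gives $S\subseteq Q^{t,i}$.

Thus $\psi_P>\phi(u)-\Delta$ at all points of $X$ in the open ball. Continuity along segments from $y$ gives the claim on the closed ball. If $d(y)\le R$, choose $\iota\ge d(y)$ and evaluate at a nearest solution, where $\psi_P\le f^*$.

(b) By (3.2), $w_t^2\le\|x^{t,B}-y\|^2-\|x^{t,0}-y\|^2$, so $\sum_tw_t^2\le R^2$. By (3.1), every block satisfies $\alpha\Delta/2\le\sigma_t+\alpha^2L_tw_t^2/2$. Summing over the $32K$ blocks gives

$$16\Delta\le8\Delta+\frac{\bar LR^2}{2K^2}.$$

(c) Assign to each of $z^{t,0},\dots,z^{t,B}$ one piece of $f$ and one piece of $\mathcal G$ containing it. At most $k_f-1$ indices $i\ge1$ bring a new piece of $f$, and at most $k_{\mathcal G}-1$ bring a new piece of $\mathcal G$. So some $z^{t,i}$ shares its $f$-piece with an earlier point of the block, and its $\mathcal G$-piece with a possibly different earlier point. Both lie within distance $\alpha w_t$ of $z^{t,i}$. The model error in (3.3) is then at most $(L_f+\gamma L_{\mathcal G})\alpha^2w_t^2/2$. Hence $L_t\le L_f+\gamma L_{\mathcal G}$ for every $t$. ∎

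## 4 The penalty normalized Wolfe certificate

The following is Definition 3 of [10], rewritten using $\psi_{P,\gamma}(y)=\phi_\gamma(y)$.

**Definition 2.** A finite set $P$ with $y\in P\subseteq\mathcal B(y,\iota)\cap X$ is an *$(\iota,\nu,\gamma)$-certificate* for $y$ if

$$
\psi_{P,\gamma}\ge\phi_\gamma(y)-\iota\nu\ \text{ on }\mathcal B(y,\iota)\cap X
\qquad\text{and}\qquad
\gamma[\mathcal G(y)]_+\le2\iota\nu .
$$

Our method never consults a stored certificate. The next proposition serves only to interpret its output.

**Proposition 4.1.** *Let $P$ be an $(\iota,\nu,\gamma)$-certificate for $y$.*

*(a) It is also an $(\iota',\nu',\gamma)$-certificate for all $\iota'\ge\iota$ and $\nu'\ge\nu$.*

*(b) If $\gamma\ge2$, then $\max\{f(y)-f^*,[\mathcal G(y)]_+\}\le\max\{\iota\nu,\ 6\Lambda\nu^2/\mu^*\}$.*

### 4.1 Detailed proofs

*Proof of Proposition 4.1.* Convexity along the segment from $y$ to $x$ gives

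$$\psi_{P,\gamma}(x)\ge\phi_\gamma(y)-\nu\max\{\iota,\|x-y\|\}\qquad(x\in X),$$

which proves (a). For (b), put $r=\max\{\iota,d(y)\}$. Taking $x$ to be a nearest solution gives $f(y)-f^*\le\nu r$. Also $[\mathcal G(y)]_+\le\nu r$, because $\gamma\ge2$. If $r=\iota$, we are done. Otherwise Assumption 3 gives $\mu^*r^2/2\le(1+2\Lambda)\nu r$, so $r\le6\Lambda\nu/\mu^*$. ∎

## 5 The restarted method

The inputs are a point $y^0\in X$, a bundle size $B\ge1$, and arbitrary initial estimates $\gamma_1,\mu_1>0$ of the penalty and the modulus. Put

$$
M^2=\|f'(y^0)\|^2+\gamma_1^2\|\mathcal G'(y^0)\|^2,\qquad D=4M^2/\mu_1 .
$$

If $M=0$, then $y^0$ is optimal and $\{y^0\}$ is a certificate for all parameters. We therefore assume $M>0$.

> **Algorithm 2.** Set $\gamma=\gamma_1$. For $K=1,2,4,\dots$, perform the following *sweep*.
>
> 1. Using the current $\gamma$, set $\delta=\max\{\mathcal G(y^0),\,\gamma D/\gamma_1^2\}$. Then reset $y=y^0$, $\gamma=\gamma_1$ and $\rho=0$.
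> 2. Compute $(u,R)=\mathrm{Run}(y,\gamma,\gamma\delta/4,K)$. If the run is shallow, replace $\rho$ by $\max\{\rho,4\delta/R^2\}$.
> 3. If $\rho\gamma>\mu_1$, end the sweep.
> 4. (*Success.*) Otherwise, if the run is shallow and $\mathcal G(u)\le\delta/2$, output $(y,\nu,\gamma)$ with $\nu=2\sqrt{\mu_1\gamma\delta}$. Replace $(y,\delta)$ by $(u,\delta/2)$ and go to line 2.
> 5. (*Raise.*) Otherwise replace $\gamma$ by $4\gamma$ and go to line 2.

By construction, $\mathcal G(y)\le\delta$ at every run. The variable $\rho$ records how small the certified balls have been relative to the tolerance. When they are too small, line 3 ends the sweep and the run length doubles.

As in [10], the bounds involve

$$
\mathcal T=a+b,\qquad a=\Big[\big\lceil\log_4(2\Lambda/\gamma_1)\big\rceil\Big]_+,\qquad b=\Big[\big\lceil\log_4(\mu_1/\mu^*)\big\rceil\Big]_+ .
$$

Following [10, Definition 4], let $L_{\rm avg}(\varepsilon)$ be the supremum of $(\gamma_1/\gamma)\bar L$ over the runs with $R<\infty$ made up to the first output with $\nu\le\varepsilon$. All such runs count if that output never occurs, and an empty supremum is $0$.

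**Theorem 5.1 (certificate complexity).** *For every $\varepsilon>0$, Algorithm 2 outputs a point with $\nu\le\varepsilon$ and an $(\varepsilon/\mu_1,\varepsilon,\gamma)$-certificate, where $\gamma\ge\gamma_1$, within*

$$
256(B+1)\,\max\Big\{2^{\mathcal T}\sqrt{\frac{L_{\rm avg}(\varepsilon)}{\mu_1}},\,1\Big\}\Big(10\mathcal T+6+\Big[\log_2\frac{M^2}{\varepsilon^2}\Big]_+\Big) \tag{5.1}
$$

*oracle calls. If $B\ge k_f+k_{\mathcal G}$, then $L_{\rm avg}(\varepsilon)\le L_f+\gamma_1L_{\mathcal G}$.*

**Theorem 5.2 (optimality gap and constraint violation).** *Let $\gamma_1=2$, $\underline\mu=\min\{\mu_1,\mu^*\}$ and $\eta=\sqrt{\underline\mu\varepsilon/(6\Lambda)}$. Algorithm 2 outputs an $\varepsilon$-optimal point within*

$$
O(1)\,B\,\max\Big\{\sqrt{\frac{\Lambda L_{\rm avg}(\eta)}{\underline\mu}},\,1\Big\}\Big(1+\mathcal T+\Big[\log_2\frac{M^2}{\underline\mu\,\varepsilon}\Big]_+\Big) \tag{5.2}
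$$

*oracle calls. If $B\ge k_f+k_{\mathcal G}$, then $L_{\rm avg}(\eta)\le L_f+2L_{\mathcal G}$.*

Both proofs are in Section 5.1. We add three comments on the relation to [10].

First, Theorem 5.1 gives both the trajectory-dependent and the worst-case bound of [10, Theorem 5.1]. That theorem assumes $\mathcal T\ge1$ and uses logarithms to a base $1/\theta<2$, which are larger than ours. Theorem 5.2 gives the bounds of [10, Theorem 5.2] when $\mu_1>\mu^*$, with a misprint corrected (Appendix A). When $\mu_1<\mu^*$, it gives the bound of [10, Corollary 5.1], whose factors must be read as at least $1$.

Second, the certificate in [10] has radius $\varepsilon/\hat\mu$ for a trial modulus $\hat\mu\le\mu_1$. By Proposition 4.1(a), ours is valid for every such radius. Our penalty may reach $16^{\mathcal T}\gamma_1$, against $4^{\mathcal T}\gamma_1$ there. This range does not enter the theorems, and Proposition 4.1(b) holds uniformly in $\gamma\ge2$.

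Third, the constants were chosen to keep the proof short. We make no claim about practical performance.

### 5.1 Detailed proofs

The following lemma is the core of the argument. A penalty that is too small may cause a raise, but it cannot spoil the center.

**Lemma 5.1.** *Let $\Gamma=4^j\gamma_1\ge2\Lambda$ for an integer $j\ge0$. Suppose a sweep starts with $f(y^0)-f^*\le\Gamma\delta$. Then, in that sweep, $\gamma\le\Gamma$ for as long as $\rho\Gamma\le\mu^*$.*

*Proof.* The conditions

$$
\gamma\le\Gamma,\qquad f(y)-f^*\le\Gamma\delta,\qquad\mathcal G(y)\le\delta \tag{5.3}
$$

hold at the start. Since $\rho$ never decreases in a sweep, it suffices to show that a pass through lines 2–5 preserves (5.3) whenever the updated $\rho$ satisfies $\rho\Gamma\le\mu^*$.

By (2.1) and (5.3),

$$
\frac{\mu^*}2d(y)^2\le\phi_\Gamma(y)-f^*\le2\Gamma\delta. \tag{5.4}
$$

If the run is shallow, then $4\delta/R^2\le\rho\le\mu^*/\Gamma$, so $d(y)\le R$. Proposition 3.1(a) then gives

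$$
\phi_\gamma(u)-f^*\le\gamma\delta/4. \tag{5.5}
$$

Hence a success preserves (5.3). So does a raise from $\gamma<\Gamma$.

It remains to exclude a raise from $\gamma=\Gamma$. In that case $\phi_\gamma(u)\ge f^*$ by (2.1). By (5.4), the run descends by at most $2\gamma\delta=8\Delta$, so it is shallow. Now (2.1) and (5.5) give $\mathcal G(u)\le\delta/2$, and line 5 is not reached. ∎

*Proof of Theorem 5.1.* The bound on $L_{\rm avg}$ follows from Proposition 3.1(c) and $\gamma\ge\gamma_1$.

**Every output is certified.** At a success, put $\iota=\nu/\mu_1$. Then $\iota^2=4\gamma\delta/\mu_1$ and $\iota\nu=4\gamma\delta$. Line 3 did not end the sweep, so $4\gamma\delta/R^2\le\mu_1$, that is, $\iota\le R$. Since the run is shallow, Proposition 3.1(a) provides a set $P$ with

$$\psi_{P,\gamma}\ge\phi_\gamma(y)-\tfrac94\gamma\delta\ge\phi_\gamma(y)-\iota\nu\quad\text{on }\mathcal B(y,\iota)\cap X.$$

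Also $\gamma[\mathcal G(y)]_+\le\gamma\delta\le2\iota\nu$. Thus $P$ is a $(\nu/\mu_1,\nu,\gamma)$-certificate. By Proposition 4.1(a), we need only count the calls up to the first output with $\nu\le\varepsilon$.

**The initial error.** We have $2\Lambda\le4^a\gamma_1$ and $\mu_1\le4^b\mu^*$. By convexity, both $f(y^0)-f^*$ and $\gamma_1[\mathcal G(y^0)]_+$ are at most $Md(y^0)$. Assumption 3 gives $\frac{\mu^*}2d(y^0)^2\le2\cdot4^aMd(y^0)$, so $d(y^0)\le4^{\mathcal T+1}M/\mu_1$. Therefore

$$
\max\{f(y^0)-f^*,\ \gamma_1\mathcal G(y^0)\}\le4^{\mathcal T}D. \tag{5.6}
$$

**The number of runs in a sweep.** Every sweep starts with $\delta\ge D/\gamma_1$. By (5.6), Lemma 5.1 applies with $\Gamma=4^{\mathcal T}\gamma_1$. At a raise from $\gamma$, it shows that either $\gamma<\Gamma$ or $\rho>\mu^*/\Gamma$. In the second case, line 3 gives $\gamma\le\mu_1/\rho<4^b\Gamma$. Either way $\gamma<16^{\mathcal T}\gamma_1$. So a sweep has at most $2\mathcal T$ raises, and $\gamma\le16^{\mathcal T}\gamma_1$ at all times.

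It follows from this and (5.6) that every sweep starts with $\delta\le16^{\mathcal T}D/\gamma_1$. An output preceded by $s$ successes in its sweep thus has

$$\nu^2=4\mu_1\gamma\delta\le2^{8\mathcal T+4-s}M^2.$$

Put $E=[\log_2(M^2/\varepsilon^2)]_+$. At most $8\mathcal T+5+E$ successes in a sweep have $\nu>\varepsilon$. Hence, within $10\mathcal T+6+E$ runs, a sweep either ends or gives the required output.

**The number of sweeps.** Let $\kappa=\max\{2^{\mathcal T}\sqrt{L_{\rm avg}(\varepsilon)/\mu_1},1\}$. If $\kappa=\infty$, there is nothing to prove. In a sweep with $K\ge\kappa$, Proposition 3.1(b) with $\Delta=\gamma\delta/4$ shows that, up to the required output,

$$
\rho\le\frac{L_{\rm avg}(\varepsilon)}{\gamma_1K^2}\le\frac{\mu_1}{4^{\mathcal T}\gamma_1}. \tag{5.7}
$$

Such a sweep can end before that output only with $\gamma>4^{\mathcal T}\gamma_1$.

If the first such sweep does so, the next starts with $\gamma_1\delta\ge4^{\mathcal T}D$. By (5.6), Lemma 5.1 applies to it with $\Gamma=4^a\gamma_1$, and (5.7) gives $\rho\Gamma\le4^{-b}\mu_1\le\mu^*$. Its penalty therefore stays at most $4^a\gamma_1$, and it cannot end before the required output.

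The last sweep needed thus has $K<4\kappa$, and the values of $K$ used sum to less than $8\kappa$. Multiplying by $32(B+1)(10\mathcal T+6+E)$ gives (5.1). ∎

*Proof of Theorem 5.2.* By Proposition 4.1(b), a point with an $(\eta/\mu_1,\eta,\gamma)$-certificate and $\gamma\ge2$ is $\varepsilon$-optimal. Apply Theorem 5.1 with accuracy $\eta$. Since $\Lambda\le4^a\le4\Lambda$ and $4^b\le4\mu_1/\underline\mu$, we have

$$
\frac{4^{\mathcal T}}{\mu_1}\le\frac{16\Lambda}{\underline\mu},\qquad
\log_2\frac{M^2}{\eta^2}\le\log_2\frac{M^2}{\underline\mu\varepsilon}+2\mathcal T+3 .
$$

Substituting in (5.1) gives (5.2). ∎

## References

[1] A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* 102:407–456, 2005.

[2] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods.* Academic Press, 1982.

[3] U. Brännlund, K. C. Kiwiel and P. O. Lindberg. A descent proximal level bundle method for convex nondifferentiable optimization. *Oper. Res. Lett.* 17:121–126, 1995.

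[4] Y. Chen, G. Lan, Y. Ouyang and W. Zhang. Fast bundle-level type methods for unconstrained and ball-constrained convex optimization. arXiv:1412.2128.

[5] J.-L. Goffin and K. C. Kiwiel. Convergence of a simple subgradient level method. *Math. Program.* 85:207–211, 1999.

[6] L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.

[7] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149:1–45, 2015.

[8] Q. Lin, N. Soheili, R. Ma and S. Nadarajah. An adaptive parameter-free and projection-free restarting level set method for constrained convex optimization under the error bound condition. arXiv:2010.15267.

[9] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.

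[10] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization. arXiv:2609.03251, September 2026.

[11] Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.

[12] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.* 30:262–289, 2020.

[13] Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

[14] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.

## Appendix A. Two points about the statements in [10]

Neither point is used in the proofs above.

**The original search can cost order $\mathcal T^2$.** Take $X=[0,2]$, $f(x)=-x$ and $\mathcal G(x)=x-1$. Both functions are $(1,1)$-PWS, with $\Lambda=1$ and $\mu^*=2$. Start Algorithm 6 of [10] at $0$ with $B=2$, $\gamma_1=2$ and $\mu_1=2\cdot4^{\mathcal T}$, where $\mathcal T\ge2$. For $\varepsilon=1/2$, Theorem 5.2 of [10] asserts a cost of $O(\mathcal T)$.

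That algorithm visits the pairs $(\hat\gamma,\hat\mu)=(2\cdot4^{i-j},\,2\cdot4^{\mathcal T-j})$, $0\le j\le i$, in order of increasing $i$. It calls the oracle for each pair. On $[0,1)$ every penalty function equals $-x$, so a newly adopted pair receives a gap estimate $\tilde\Delta\le2/\hat\mu$.

Let $\theta$ be the algorithm's shrink factor. An accepted stage with $\tilde\Delta>0$ moves the center by $\theta\tilde\Delta$ and leaves a gap estimate of at most $(1-\theta)\tilde\Delta$. With $\tilde\Delta\le0$ the center does not move. Each pair therefore advances the center by at most $2/\hat\mu=4^{j-\mathcal T}$.

Throughout the first $\mathcal T(\mathcal T-1)/2$ pairs, which are those with $i\le\mathcal T-2$, the center is at most

$$\sum_{i=0}^{\mathcal T-2}\sum_{j=0}^i4^{j-\mathcal T}\le\frac19,$$

so it is not $\frac12$-optimal. The cost is thus $\Omega(\mathcal T^2)$. The corresponding step in the proof of [10, Theorem 5.1] is the estimate $\kappa(j,i)\le O(1)2^{i-\mathcal T}\kappa_+$, which drops a maximum with $1$. This affects only the logarithmic factors. Algorithm 2 avoids the loss because its sweeps have geometrically increasing run lengths by construction.

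**A missing modulus.** The logarithm in [10, Theorem 5.2] is printed with denominator $\varepsilon$, whereas its proof yields $\mu^*\varepsilon$, as in (5.2). The factor $\mu^*$ is needed. Rescaling the variable $x$ makes the initial subgradients arbitrarily small while preserving function values, $\Lambda$, $L/\mu^*$ and $\mu_1/\mu^*$. Without that factor, rescaling would remove all dependence on $\varepsilon$ from the bound.
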